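# Interpolating Arithmetic Read-Once Formulas from Random Rational Examples

Claude

*Autonomous unpublished manuscript*

#### Abstract

An arithmetic read-once formula combines distinct variables and arbitrary constants by addition, subtraction, multiplication and division. The known polynomial-time algorithms for interpolating this class choose the points at which the formula is evaluated. We show that over the rationals no such choice is needed. Every arithmetic read-once formula with rational constants can be identified exactly, in polynomial time and with high probability, from its exact values at random points. The coordinates of these points are fractions $u/v$ with $u$ and $v$ uniform in $\{1,\dots,N\}$, where $N$ is at least a fixed polynomial in the number of variables and the size of the formula. More generally, an adversary may choose the points, provided that every numerator and denominator then receives an independent random perturbation of logarithmically many bits. If integer operations, including the Euclidean algorithm, are charged unit cost, the algorithm runs in poly-logarithmic parallel time with polynomially many processors.

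## 1 Introduction

To interpolate a formula is to recover it exactly from some of its values. The difficulty of this problem depends on who chooses the evaluation points. An algorithm with membership queries chooses them itself, whereas an algorithm that learns from random examples must use the points it is given.

An arithmetic read-once formula (AROF) is a formula over $+,-,\times,\div$ and constants in which no variable is repeated. Bshouty, Hancock and Hellerstein [BHH95] interpolate AROFs over large fields with membership queries in randomized polynomial time. Bshouty and Cleve [BC98] do so in $O(\log^2 n)$ parallel steps. Deterministic algorithms for formulas without division appear in [SV14, MV18]; see [B17] for a survey. All of these algorithms rely on carefully correlated queries.

Much less is known about random examples. Goldman, Kearns and Schapire [GKS93] identify certain boolean read-once formulas of logarithmic depth under specially chosen distributions. Schapire [S94] approximates a class of division-free, $[0,1]$-valued read-once formulas on boolean inputs. Sparse polynomials of fixed degree can be learned from uniform or Gaussian examples [APVZ14]. To our knowledge, no polynomial-time algorithm that uses only random examples was known for all AROFs, even without division. One obstacle is that a deep gate can have an exponentially small effect on the numerical value of the formula.

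We give a randomized polynomial-time algorithm that exactly identifies any AROF over $\mathbb Q$ from exactly labelled random fractions. No assumption is made about the depth, the shape or the rational constants of the formula. The result also holds in a smoothed model, in the sense of [ST04]. Let $t$ bound the number of variables and the bit lengths of the formula and the inputs. The examples may be arbitrary, as long as each numerator and denominator is perturbed at random in a range of length at least $t^c$, for an absolute constant $c$. With integer operations and the Euclidean algorithm at unit cost, the algorithm takes $O(\log^2 t)$ parallel steps.

Some perturbation is necessary, under standard cryptographic assumptions. On an arbitrary distribution, read-once formulas simulate general boolean formulas [KLPV87], and these are hard even to predict [KV94].

The idea is to examine the *length* of a label rather than its value. Suppose that the formula contains the gate $x_1\times x_2$, and that a prime $p$ happens to divide the numerator of $x_1$ and the denominator of $x_2$. Then $p$ cancels at this gate. The numerator and denominator of the final answer both lose a factor of $p$, however deep the gate lies. We prove that this loss shows up in the average length of the labels, undisturbed by the other primes and by the magnitudes of the inputs. It reveals the gate modulo $p$, and many small primes together reveal it exactly.

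The connection between heights and greatest common divisors is well known in Diophantine geometry [Si05], and heights have been used to detect cancellation in iterated rational maps [H05]. Exact arithmetic has also been exploited for regression by lattice methods [GZ18]. We take the modified basis, justifying assignments and collapsibility from [BHH95, BC98].

The result has limits. It needs exact labels and random denominators, so it does not cover integer inputs. Unlike the algorithm of [BC98], ours is Monte Carlo and is specific to $\mathbb Q$. Its exponents are large, and we have not optimized them.

## 2 Identification from examples

The target is an AROF $f$ over $\mathbb Q$ whose variables are among $x_1,\dots,x_n$. The learner must output an AROF that computes the same rational function.

An *example with center* $(c_1,d_1,\dots,c_n,d_n)\in\mathbb Z^{2n}$, where all $d_i\ge0$, is generated as follows. Add an independent uniform element of $\{1,\dots,N\}$ to each coordinate, obtaining $(u_1,v_1,\dots,u_n,v_n)$. The learner receives the fractions $x_i=u_i/v_i$ and the *label* $y=f(x_1,\dots,x_n)$, all in lowest terms.

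Each example has its own center. The centers are arbitrary and unknown, and are fixed before any random choice is made. Taking every center to be zero gives uniformly random fractions.

The learner is given an integer $t\ge2$ that bounds $n$, the bit length of $f$, and the bit lengths of $N$ and of the coordinates of the centers. A number is *short* if it has $t^{O(1)}$ bits, where the exponent is an absolute constant that does not depend on the constants $c_1$ and $c$ chosen later.

Sequential time is measured in bit operations. Parallel time is measured on a CREW PRAM in which the following operations on integers of polynomial length cost one step: arithmetic, comparison, integer square root, extended gcd and rational reconstruction. The last two are forms of the Euclidean algorithm, which is not known to be in NC.

## 3 Preliminaries

We use the modified basis of [BHH95]. It consists of binary $+$ and $\times$ and the unary gates $f_A(x)=(ax+b)/(cx+d)$, where $A=\begin{pmatrix}a&b\\c&d\end{pmatrix}$ is a nonsingular integer matrix. A nonconstant AROF can be rewritten in this basis, without constant leaves and with a polynomial increase in length. Conversely, each $f_A$ is an AROF.

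Represent $u/v$ by the column vector $X=(u,v)$, so that $0=(0,1)$ and $\infty=(1,0)$. The gate $f_A$ becomes $X\mapsto AX$, and the binary gates become

$$(u,v)\oplus(u',v')=(uv'+u'v,\ vv'),\qquad (u,v)\odot(u',v')=(uu',\ vv').$$

Evaluating a formula by these rules, without cancelling, gives a pair $G$ of polynomials that is linear in each of its vector variables. We call $G$ a *form*, and we keep the formula as its representation. For a variable $X_i$ of $G$, write $G=G^{(i)}X_i$, where $G^{(i)}$ is a $2\times2$ matrix of polynomials in the other variables. We write $G\propto G'$ for equality up to a nonzero constant factor.

The form of the target is denoted by $F$. The label is the ratio of the two components of $F(X)$. It may be $\infty$, and it is ERROR if $F(X)=0$.

The *special points* of the binary gates are $\Sigma_+=\{\infty\}$ and $\Sigma_\times=\{0,\infty\}$. When one input of a gate is fixed to $(u,v)\neq0$, the gate acts on the other input by

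$$\begin{pmatrix}v&u\\0&v\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}u&0\\0&v\end{pmatrix}.\tag{1}$$

This matrix is nonsingular unless $(u,v)$ is special. In that case it has rank one and its image is spanned by $(u,v)$. Two nonzero inputs give the output zero exactly at $(\infty,\infty)$ for $+$, and at $(0,\infty)$ and $(\infty,0)$ for $\times$.

A point is *absorbing* for $x_i$ if the unary gates above the leaf $x_i$ carry it to a special point of the first binary gate. In a form with at least two variables, each variable has one or two absorbing points. An assignment $a$ is *justifying* for $G$ if $\det G^{(i)}(a)\ne0$ for every variable of $G$.

**Property 1.** *Let $G$ be a form. Parts 1 and 2 hold over any field in which its matrices are nonsingular.*

1. *Each $\det G^{(i)}$ is a nonzero polynomial. In particular, the two components of $G$ are linearly independent.*
2. *Suppose $G$ has at least two variables. Substituting a non-absorbing point for $X_i$ gives a form in the other variables. Substituting an absorbing point makes some $\det G^{(j)}$ vanish identically. Thus the absorbing points do not depend on the representation.*
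3. *Substituting the values of a justifying assignment $a$ for a proper subset of the variables gives a form for which $a$ is still justifying. Its matrices are short if $a$ and the matrices of $G$ are short.*
4. *Given a pair $\Gamma(X_1,X_2)$ of bilinear polynomials over $\mathbb Q$, one can decide in $O(1)$ operations whether it is proportional to a form, and if so find a representation.*

**Proof:** The matrix $G^{(i)}$ is the product, along the path from $x_i$ to the root, of the unary matrices and of matrices (1) in which $(u,v)$ is the form of a subformula. Part 1 follows by induction, and part 2 follows from the remarks on (1). Part 3 follows by applying part 2 repeatedly. Its new matrices are products of old matrices and of matrices (1) that contain values of subformulas at $a$.

For part 4, write $\Gamma=M(X_1)X_2$. It is necessary that $\det\Gamma^{(1)}$ and $\det M$ be nonzero polynomials, and that the binary quadratic $\det M$ have a rational zero $Y_1\neq0$. Suppose these conditions hold. Choose $Y_0\in\{(1,0),(0,1),(1,1)\}$ with $M(Y_0)$ nonsingular. Then

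$$M(uY_1+vY_0)=M(Y_0)(vI+uT)$$

for a singular matrix $T$, and $T\ne0$ because $\det\Gamma^{(1)}\ne0$. So $T$ is similar over $\mathbb Q$ to $\begin{pmatrix}0&1\\0&0\end{pmatrix}$ or to $\mathrm{diag}(r,0)$ with $r\ne0$. Accordingly, $vI+uT$ becomes the matrix (1) for adding $(u,v)$ or for multiplying by $(v+ru,v)$. $\square$

Let $p$ be a prime and let $\mathbb Z_p$ be the ring of $p$-adic integers, with its uniform (Haar) distribution. For a vector $Y$, let $\operatorname{ord}Y$ be the largest $j$ such that $p^j$ divides all its entries. The vector is *primitive* if $\operatorname{ord}Y=0$.

A *class modulo $p^k$* is a primitive vector of $(\mathbb Z/p^k)^2$, taken up to a unit factor. There are $p^k+p^{k-1}$ classes, and each fraction in lowest terms belongs to one. We write $\mathrm E_p$ and $\Pr_p$ when the variables are independent uniform primitive vectors of $\mathbb Z_p^2$.

A prime is *good* for a form if it divides the determinant of none of its matrices. The form then reduces to a form over $\mathbb F_p$, so one of its coefficients is a unit.

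**Property 2.**

1. *A nonzero polynomial of total degree $d$ over $\mathbb Q$ vanishes with probability at most $d/N$ when its arguments are independent and uniform in sets of size $N$. A nonzero polynomial over $\mathbb F_p$ that is homogeneous of degree $d$ in each of at most $n$ vector variables vanishes at random classes with probability at most $dn/p$.*
2. *Let $Q$ be a polynomial over $\mathbb Z_p$ that is linear in each of at most $n$ vector variables and has a unit coefficient. Then $\Pr[\operatorname{ord}Q\ge j]\le(2n/p)^j$, both for uniform vectors and for uniform primitive vectors. Hence the mean of $\operatorname{ord}Q$ is at most $4n/p$ when $p\ge4n$.*

**Proof:** Part 1 is Schwartz's lemma [Sch80]. The same induction proves its second sentence, since a nonzero homogeneous polynomial of degree $d$ in one vector variable vanishes on at most $d$ of the $p+1$ classes.

For part 2, substitute uniform values for the at most $2n$ scalar variables, one at a time. Whatever happened earlier, a substitution raises the least order of a coefficient by $e$ or more with probability at most $p^{-e}$. There are at most $(2n)^j$ ways to divide a rise of $j$ among the substitutions, and the bound follows. Rescaling the vectors to be primitive cannot increase the order. $\square$

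## 4 Collapsibility and Siblings

For $\star\in\{+,\times\}$, a unary gate $f_A$ is *$\star$-collapsible* if $f_A(\Sigma_\star)=\Sigma_\star$. Two $\star$ gates separated by such a gate can be combined into one gate of larger fan-in [BC98, Section 4]. This changes the form only by a constant factor.

Repeating this operation gives a *normal formula*. Its non-unary gates have fan-in at least two, each edge carries one unary gate, and no $\star$-collapsible gate joins two $\star$ gates. From now on "gate" means a non-unary gate unless we say otherwise. Two variables are *siblings* if they are children of the same gate of the normal formula.

Any pair $Q$ of polynomials that is linear in $X_i$ and in $X_j$ can be written as $M\cdot(X_i\otimes X_j)$, where $M$ is a $2\times4$ matrix of polynomials in the other variables. The *kernel of $Q$ at $i,j$* is $\{w\in\mathbb Q^4: Mw=0\}$. The next lemma is a variant of the uniqueness of skeletons in [BHH95].

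**Lemma 1:** *The kernel $K$ of a form $G$ at $i,j$ has dimension at most 2, with equality if and only if $x_i$ and $x_j$ are siblings. In that case $K$ is the kernel of a two-variable form $\Gamma$, and*

$$G\propto G'(\Gamma(X_i,X_j),\ \text{other variables}),$$

*where $G'$ has the normal formula obtained by merging the two leaves. If they were the only children of their gate, that gate becomes the new leaf.*

**Proof:** By Property 1, $M$ has rank 2 over the field of rational functions, so $\dim K\le2$. If the variables are siblings, let $\Gamma$ apply their gate to these two inputs alone. The displayed identity holds, and $K=\ker\Gamma$ by Property 1 applied to $G'$. No edge between two surviving gates changes, so the new formula is normal.

Conversely, suppose $\dim K=2$, and let $g$ be the function computed by $G$. Then $M$ factors through a constant $2\times4$ matrix, so $g$ depends on $x_i$ and $x_j$ through a single rational function of these two variables. Hence $\partial_i g/\partial_j g$ involves no other variable.

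Suppose that $x_i$ and $x_j$ are not siblings, and let their lowest common ancestor have type $\star$. After exchanging $i$ and $j$ if necessary, its child on the way to $x_i$ is a gate. Let this child have type $\circ$, compute $g_0$, and be joined to its parent by $f_A$. Choose a variable $x_k$ below this child, in an input that does not contain $x_i$.

Put $\omega_+(z)=1$ and $\omega_\times(z)=1/z$. A gate with inputs $z_l$ and output $z$ satisfies $\omega(z)\,dz=\sum_l\omega(z_l)\,dz_l$. Applying this at both gates shows that $\partial_i g/\partial_j g$ equals $\theta(g_0)$ times a nonzero function free of $x_k$, where

$$\theta(z)=\omega_\star(f_A(z))\,f_A'(z)/\omega_\circ(z).$$

Since $g_0$ depends on $x_k$, the function $\theta$ must be constant. Thus $f_A$ pulls $\omega_\star(z)\,dz$ back to a nonzero multiple of $\omega_\circ(z)\,dz$. The poles of these differentials on the projective line are $\Sigma_\star$ and $\Sigma_\circ$, so $f_A(\Sigma_\circ)=\Sigma_\star$. The two types are therefore equal and $f_A$ is collapsible, which contradicts normality. $\square$

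Fix a short justifying assignment $a$ for $F$. For a nonempty set $R$ of variables of $F$, let $F_R$ be the form obtained by substituting $a$ for the variables outside $R$. Its matrices, coefficients and absorbing points are short, with one bound for all $R$.

A form $G$ on $S\subseteq R$ is a *module* of $F_R$ if $F_R\propto F'(G,X_{R\setminus S})$ for some form $F'$. To *contract* the module, choose $i\in S$. The matrix $G^{(i)}(a)$ is nonsingular, because it is a factor of $F_R^{(i)}(a)$. Multiply $G$ by its adjugate, so that $G(X_i,a)\propto X_i$, and adjust $F'$ accordingly. Substituting $a$ on $S\setminus\{i\}$ identifies $F'$ and gives

$$F_R\propto F_{R'}(G,X_{R\setminus S}),\qquad R'=(R\setminus S)\cup\{i\}.\tag{2}$$

This identity survives the substitution of $a$ for variables outside $S$. Disjoint modules can therefore be contracted simultaneously.

## 5 Parallel Learning Algorithm

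The algorithm maintains a *decomposition*. This consists of a set $R$ and known forms $G_i$, $i\in R$, with short matrices and disjoint sets of variables, such that $X_i$ is a variable of $G_i$ and

$$F\propto F_R\big((G_i)_{i\in R}\big).$$

We also allow the *trivial* decomposition, in which $R$ contains all $n$ variables, $G_i=X_i$, and $F_R=F$.

We first show how to measure the expected cancellation in $F_R$ when a constant number of its variables lie in prescribed classes. These measurements determine absorbing points and siblings. We then use absorbing points to cut long chains of gates into pieces that can be learned simultaneously. After $O(\log n)$ rounds of contraction, a single variable remains.

All primes are taken from $[P,2P]$, where $P=t^{c_1}\ge100t^3$. The constant $c_1$ is chosen in Section 5.2. We assume $N\ge t^c$, where $c$ is chosen last.

### 5.1 Measuring Cancellation from the Heights of the Labels

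The *height* of a fraction $y=u/v$ in lowest terms is $h(y)=\ln\max(|u|,|v|)$. We set $h(\infty)=h(\mathrm{ERROR})=0$.

Let $X\in\mathbb Z^{2n}$ list the unreduced numerators and denominators of an example, and let $\mathrm E$ denote expectation over its perturbation. For such $X$ we read $\operatorname{ord}F(X)$ as $0$ when $F(X)=0$. Define

$$W(X)=h(y)+\ln p\cdot\operatorname{ord}F(X).$$

This is the height that the label would have if powers of $p$ were not cancelled. If $F(X)\ne0$, then

$$W(X)=\ln\|F(X)\|_\infty-\sum_{\ell\ne p}\ \sum_{j\ge1}\ \ln\ell\cdot\mathbf 1\big[\ell^j\text{ divides }F(X)\big],\tag{3}$$

where $\ell$ ranges over primes. Fix a bound $H=t^{O(1)}$ on $\ln\|F(X)\|_\infty$ over all examples, so that $0\le W\le H$.

The following lemma says that $W$ is almost uncorrelated with the residues of $X$ modulo a power of $p$.

**Lemma 2:** *Let $q$ be a power of $p$. Let $\varphi:\mathbb Z^{2n}\to[0,1]$ depend only on residues modulo $q$, and let $\bar\varphi$ be its average over all residues. Then, for every center,*

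$$\big|\mathrm E[(\varphi(X)-\bar\varphi)\,W(X)]\big|\le t^{O(1)}q/N.$$

**Proof:** Call the coordinates $\xi_1,\dots,\xi_{2n}$. Let $\varphi_k$ be the average of $\varphi$ over the residues of $\xi_{k+1},\dots,\xi_{2n}$, and put $\psi_k=\varphi_k-\varphi_{k-1}$. Then $\varphi-\bar\varphi=\sum_k\psi_k$, so it suffices to bound each $\mathrm E[\psi_kW]$.

Fix every coordinate except $\xi=\xi_k$, which ranges over $N$ consecutive integers. We have $|\psi_k|\le1$, and $\psi_k$ sums to zero over any complete residue system modulo $q$. Therefore

$$\Big|\sum_{\xi\in I}\psi_k\Big|\le q\tag{4}$$

for every finite arithmetic progression $I$ whose difference is prime to $p$, however large that difference is.

If $F$ does not involve $\xi$, then $W$ is constant and $|\sum_\xi\psi_kW|\le qH$. Otherwise $\xi$ is a coordinate of a variable $X_i$ of $F$, and $F=U+\xi V$ for short integer vectors $U$ and $V$. Up to sign, $\det(U,V)$ is $\det F^{(i)}$ times the other coordinate of $X_i$. This is a nonzero polynomial of degree less than $2n$ in the fixed coordinates. It vanishes with probability at most $2n/N$, and that event contributes at most $2nH/N$.

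Assume now that $\det(U,V)\ne0$. Divide $U$ and $V$ by the gcd of their four entries. This changes (3) by a constant of size at most $H$, which contributes at most $qH$ to the sum over $\xi$. Let $\Delta\ne0$ be the new determinant.

Consider the set of $\xi$ for which $\ell^j$ divides $U+\xi V$. If $\ell$ divides $V$, it does not divide $U$, and the set is empty. Otherwise the set is empty or is a single residue class modulo $\ell^j$. It is empty unless $\ell^j$ divides $\det(U+\xi V,V)=\Delta$. By (4), the whole double sum in (3) therefore contributes at most

$$q\sum_{\ell^j\mid\Delta}\ln\ell=q\ln|\Delta|.$$

Finally, $\|U+\xi V\|_\infty$ is convex in $\xi$. For each $\tau\in[0,H]$, the set where its logarithm exceeds $\tau$ is thus a union of at most two intervals. Applying (4) and integrating over $\tau$ shows that the first term of (3) contributes at most $2qH$.

Since $\Delta$ is short, dividing these bounds by $N$ proves the lemma. $\square$

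**Lemma 3:** *Let $b$ be any constant, and let $c$ be large enough in terms of $b$ and $c_1$. Let $p\in[P,2P]$ be good for $F$. Let $\varphi$ be a $[0,1]$-valued function of the classes of $x_1,\dots,x_n$ modulo $p^2$, and put $\bar\varphi=\mathrm E_p\varphi$. Then, for every center, $|\mathrm E\varphi-\bar\varphi|\le t^{-b}$ and*

$$\Big|\mathrm E[(\varphi-\bar\varphi)h(y)]+\ln p\cdot\mathrm E_p[(\varphi-\bar\varphi)\operatorname{ord}F]\Big|\le t^{-b}.$$

**Proof:** Let $q=p^k$ for a constant $k\ge2$, and let $\tilde X$ be uniform in $\mathbb Z_p^{2n}$. Evaluate $\varphi$ at $\tilde X$ by rescaling each vector to be primitive. The residues of $X$ and $\tilde X$ modulo $q$ are within statistical distance $2nq/N$.

Let $\mathcal B$ be the event that $p^{k-1}$ divides one of the $n$ input vectors or that $q$ divides the value of $F$. This event depends only on the residues modulo $q$. Outside it, these residues also determine $\varphi$ and $\operatorname{ord}F$. By Property 2, its probability for $\tilde X$ is at most

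$$np^{2-2k}+(2n/p)^k\le2t^{-k}.$$

Its probability for $X$ exceeds this by at most $2nq/N$. Moreover, $\operatorname{ord}F(X)\le H$, and the part of the mean of $\operatorname{ord}F(\tilde X)$ that comes from $\mathcal B$ is at most $2kt^{-k}+\sum_{j>k}(2n/p)^j$.

It follows that each of the following quantities is at most $t^{O(1)}k\,(t^{-k}+q/N)$ in absolute value, with an exponent that does not depend on $k$:

* the difference $\mathrm E\varphi-\bar\varphi$;
* the mean $\mathrm E[(\varphi-\bar\varphi)W]$, by Lemma 2 applied to the function that is $0$ on $\mathcal B$ and equals $\varphi$ elsewhere;
* the difference between the means of $(\varphi-\bar\varphi)\operatorname{ord}F$ at $X$ and at $\tilde X$.

Write $\tilde X_i=p^{e_i}Y_i$ with $Y_i$ primitive. The $Y_i$ are independent uniform primitive vectors, and they are independent of the $e_i$. Also, $\operatorname{ord}F(\tilde X)$ is $\operatorname{ord}F(Y)$ plus the sum of the $e_i$ over the variables of $F$. Hence the mean of $(\varphi-\bar\varphi)\operatorname{ord}F$ at $\tilde X$ equals $\mathrm E_p[(\varphi-\bar\varphi)\operatorname{ord}F]$.

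Now substitute $h(y)=W-\ln p\cdot\operatorname{ord}F$. Choose $k$ large, and then choose $c$ large. $\square$

Given a decomposition, let $\alpha$ prescribe classes modulo $p^2$ for some of the variables in $R$. Define

$$\nu(\alpha)=\mathrm E_p[\operatorname{ord}F_R(Z)\mid Z\text{ lies in the classes }\alpha].$$

A prime is *good for the decomposition* if it is good for $F$, for $F_R$ and for every $G_i$.

**Theorem 4:** *Given a decomposition and $t^{O(1)}$ fresh examples, one can compute a table of estimates of $\nu(\alpha)-\nu(\emptyset)$, for all primes $p\in[P,2P]$ and all $\alpha$ on at most 18 variables. With probability at least $1-1/(20t^2)$, every entry whose prime is good for the decomposition has error at most $1/(10p)$. The computation takes $O(\log t)$ steps with $t^{O(1)}$ processors, and uses the labels only through their heights.*

**Proof:** Fix a good prime, and represent the inputs by primitive vectors. Let $\mathcal D$ be the event that $\det G_i^{(i)}$ is a unit for every $i\in R$. By Properties 1 and 2, $\Pr_p[\mathcal D]\ge1-2n/p\ge1/2$.

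The event $\mathcal D$ depends only on the variables outside $R$. Once these are fixed so that $\mathcal D$ holds, the vectors $Z_i=G_i^{(i)}X_i$ are independent uniform primitive vectors. Both $F$ and $F_R((G_i))$ have a unit coefficient, so the constant that relates them is a unit. Thus $\operatorname{ord}F(X)=\operatorname{ord}F_R(Z)$.

Let $\varphi_\alpha$ indicate that $\mathcal D$ holds and that $Z$ lies in the classes $\alpha$. This is a known function of the classes of the inputs modulo $p^2$. We have

$$\bar\varphi_\alpha\ge\tfrac12(p^2+p)^{-18},\qquad \mathrm E_p[\operatorname{ord}F\mid\varphi_\alpha=1]=\nu(\alpha).$$

By Lemma 3, every example satisfies $\mathrm E\varphi_\alpha=\bar\varphi_\alpha\pm t^{-b}$ and

$$\mathrm E[\varphi_\alpha h(y)]=\bar\varphi_\alpha\Big(\mathrm E\,h(y)+\ln p\cdot\mathrm E_p\operatorname{ord}F-\ln p\cdot\nu(\alpha)\Big)\pm t^{-b}.$$

Let $m_\alpha$ be the average height over the examples with $\varphi_\alpha=1$. The examples are independent and their heights lie in $[0,H]$. Take $b$ and the polynomial sample size large enough, and apply Hoeffding's inequality to the sums of $\varphi_\alpha$ and of $\varphi_\alpha h(y)$. With the stated probability, simultaneously for all entries with a good prime,

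$$m_\alpha=C_p-\ln p\cdot\nu(\alpha)\pm\frac1{40p},$$

where $C_p$ does not depend on $\alpha$. The table entry is $(m_\emptyset-m_\alpha)/\ln p$, or $0$ if an average is undefined.

Logarithms are needed only to inverse polynomial accuracy, and can be read from the bit length of a polynomially large power. The forms $G_i$ are trees of linear and bilinear operations on 2-vectors, so they can be evaluated modulo $p^2$ in $O(\log t)$ steps by tree contraction [MR85]. The averages take $O(\log t)$ steps. $\square$

### 5.2 Determining Absorbing Points and Single Gates

We use rational reconstruction [GG13, Section 5.10]. Suppose that the numerator and denominator of a fraction are at most $2^B$ in absolute value, and that the denominator is prime to a modulus $m>2^{2B+1}$. Then the fraction can be computed in polynomial time from its residue modulo $m$.

Consequently, a short nonzero integer vector can be recovered up to scale from its reductions, each known up to scale, modulo $t^{O(1)}$ distinct primes that divide none of its nonzero entries. One normalizes the first nonzero entry to 1, applies the Chinese remainder theorem, and reconstructs the other entries. We call this *lifting*.

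Each call of the two procedures below draws its own random primes from $[P,2P]$. A call whose result is used must avoid the primes that are not good for the decomposition, those that obstruct lifting, and a few others named in the proofs. All of these divide one short nonzero integer, which is determined before the draw. The number of calls and the number of primes per call are bounded by polynomials that do not depend on $c_1$. The interval contains $\Omega(P/\log P)$ primes, so we can fix $c_1$ such that, with probability at least $1-1/(4t)$, no such call ever draws a prime it must avoid.

In Lemmas 5–8 we assume this event, and we assume that the tables are accurate.

**Lemma 5:** *The absorbing points of all the variables in $R$ can be found in $O(\log t)$ steps. None is reported for a variable that does not occur in $F_R$, or when $F_R$ has fewer than two variables.*

**Proof:** If $f$ is constant, every table entry is $0$. If $F_R$ has one variable, then $\nu$ is identically $0$, and the test below reports nothing. Suppose that $F_R$ has at least two variables.

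If $F_R(Z)\equiv0\pmod p$, then some gate of its binary formula maps two nonzero inputs to zero modulo $p$. There are fewer than $n$ gates, and each has at most two such pairs of input classes. The two inputs are independent, and each lies in a given class with probability at most $n/p$, by Properties 1 and 2. Therefore

$$\nu(\emptyset)\le\frac{2n^3}{p^2}+\sum_{j\ge2}\Big(\frac{2n}{p}\Big)^j\le\frac{10n^3}{p^2}\le\frac1{10p}.$$

Now let $\alpha$ prescribe a class modulo $p$ for one variable $x_i$. We estimate $\nu(\alpha)-\nu(\emptyset)$ by averaging the entries of the $p$ classes modulo $p^2$ that reduce to it.

If $\alpha$ is not the reduction of an absorbing point, then substituting it leaves a form over $\mathbb F_p$. The same argument gives $\nu(\alpha)\le1/(10p)$. This includes the case in which $x_i$ does not occur.

If $\alpha$ is the reduction of an absorbing point, then the gate above $x_i$ outputs zero modulo $p$ whenever its other input lies in one particular class. That input is a form. With probability at least $1-2n/p$ it is an invertible linear function, modulo $p$, of a chosen one of its variables. Hence

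$$\nu(\alpha)\ge\frac{1-2n/p}{p+1}\ge\frac1{2p}.$$

The estimate thus exceeds $1/(4p)$ exactly at the reductions of the absorbing points. These reductions are distinct, since $p$ is good. Multiply the one or two linear polynomials that vanish on them, lift the coefficient vector of the product, and find its roots. $\square$

Next let $\rho$ assign short points to at most 16 variables of $F_R$, and let $i,j$ be two other variables. Write $K(\rho,i,j)$ for the kernel of $F_R|_\rho$ at $i,j$. Recall that a plane in $\mathbb Q^4$ with basis $\kappa_1,\kappa_2$ is determined by the vector $\kappa_1\wedge\kappa_2$ of $2\times2$ minors, taken up to scale.

**Algorithm PAIR$(\rho,i,j)$**

> 1. In parallel for each drawn prime $p$, let $\mathcal E_p$ be the set of pairs $(\alpha,\beta)$ of classes modulo $p^2$ for $x_i,x_j$ such that the table entry of $(\rho,\alpha,\beta)$ exceeds $3/2$.
> 2. If some $\mathcal E_p$ has fewer than two elements, return NO.
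> 3. For each $p$, take two elements of $\mathcal E_p$ and compute $(\alpha\otimes\beta)\wedge(\alpha'\otimes\beta')$ modulo $p^2$. Divide by $p$ if possible, and reduce modulo $p$.
> 4. Lift these vectors to obtain a plane, and choose a bilinear pair $\Gamma$ with that kernel.
> 5. Represent $\Gamma$ as a form by Property 1, normalize its output so that $\Gamma(X,a_j)\propto X$, and return it. If any step is impossible, return NO.

**Lemma 6:** *Suppose that $K=K(\rho,i,j)$ has dimension at most 2. If $K$ is the kernel of a two-variable form for which $a_j$ is not absorbing, then PAIR returns a form with kernel $K$ and short matrices. Otherwise it returns NO. It takes $O(\log t)$ steps.*

**Proof:** Let $L$ be the integer matrix with four columns that maps $X_i\otimes X_j$ to the list of coefficients of $F_R|_\rho$, viewed as a pair of polynomials in the remaining variables. Its entries are short and its kernel is $K$.

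We avoid the primes that divide one fixed nonzero minor of $L$ of maximum size. The nonzero elementary divisors of $L$ are then units in $\mathbb Z_p$. If $K_p$ is the $\mathbb Z_p$-span of $K\cap\mathbb Z^4$, it follows that

$$Lw\equiv0\pmod{p^2}\iff w\in K_p+p^2\mathbb Z_p^4.$$

If $L(\alpha\otimes\beta)\equiv0\pmod{p^2}$, then $\nu(\rho,\alpha,\beta)\ge2$. Otherwise, for every choice of vectors in the prescribed classes, the remaining pair of polynomials has a coefficient of order at most 1. Property 2 then gives $\nu(\rho,\alpha,\beta)\le1+4n/p$. Since $0\le\nu(\emptyset)\le4n/p$, we conclude that

$$\mathcal E_p=\{(\alpha,\beta):\alpha\otimes\beta\in K_p+p^2\mathbb Z_p^4\}.$$

Distinct pairs of classes give primitive tensors that are not proportional modulo $p^2$. So $|\mathcal E_p|\le1$ when $\dim K\le1$, and PAIR returns NO.

Suppose that $\dim K=2$. Let $\kappa_1,\kappa_2$ be a basis of $K\cap\mathbb Z^4$. The vector $\kappa=\kappa_1\wedge\kappa_2$ is short, and its entries have gcd 1. The product in step 3 is a multiple of $\kappa$ that is nonzero modulo $p^2$. Step 3 therefore yields a nonzero multiple of $\kappa$ modulo $p$. Thus, if step 2 is passed, step 4 recovers $K$ and step 5 decides correctly.

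It remains to show that step 2 is passed when $K$ is the kernel of a form. Up to an output matrix, this form is $A_1X_i\odot A_2X_j$ or $A_1X_i\oplus A_2X_j$. By Property 1 we may take $A_1$ and $A_2$ short, and we avoid the primes that divide their determinants. The form then maps $\mathbb Z_p^4$ onto $\mathbb Z_p^2$, so $\mathcal E_p$ is its set of zeros modulo $p^2$.

In the coordinates given by $A_1$ and $A_2$, a product has the zeros $(0,\infty)$ and $(\infty,0)$. A sum has the zero $(\infty,\infty)$ and a second zero, since

$$(1,p)\oplus(1,-p)=(0,-p^2).$$

In both cases $|\mathcal E_p|\ge2$. $\square$

Lemmas 1 and 6 already lead to a sequential algorithm: find two siblings, contract them, and compute a new table. The next subsection removes the dependence on the depth of the formula.

### 5.3 Determining a Chain of Gates in Parallel

Starting from one variable, we would like to merge one sibling after another. The table allows only a constant number of variables to be fixed, so we cannot fix all the variables already merged. Instead, we use an absorbing point to disconnect them.

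Let $G$ be a module on $S$, with $F_R\propto F'(G,X_{R\setminus S})$. Call the leaf of $F'$ that receives $G$ the *head*. A pair $(\rho,i)$ *represents* $G$ if $i\in S$, the assignment $\rho$ fixes only variables of $S\setminus\{i\}$, and

$$G|_\rho=\sigma\cdot X_i$$

for a nonzero scalar polynomial $\sigma$ in the other variables of $S$. For example, $(\emptyset,i)$ represents $X_i$.

**Lemma 7:** *Suppose that $(\rho,i)$ represents $G$, where $\rho$ assigns short points to at most 16 variables. Then PAIR$(\rho,i,j)$ returns a form $\Gamma$ if and only if $j\notin S$ and $x_j$ is a sibling of the head. In that case $\Gamma(G,X_j)$ is a module, and it is represented by $(\rho\cup\{x_j=a_j\},i)$.*

**Proof:** We have $F_R|_\rho\propto\sigma\cdot F'(X_i,X_{R\setminus S})$. If $j\notin S$, the factor $\sigma$ does not affect the kernel, and Lemmas 1 and 6 apply. Here $a_j$ is not absorbing, because $a$ is justifying. The last claim follows from $\Gamma(X,a_j)\propto X$.

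If $j\in S$, then $\sigma$ is linear in $X_j$. The kernel is $\mathbb Q^2\otimes K_0$, where $K_0$ consists of the values of $X_j$ that make $\sigma$ vanish identically, and $\dim K_0\le1$. By Property 1, no two-variable form vanishes on $\mathbb Q^2\otimes Y$ for $Y\ne0$. So PAIR returns NO. $\square$

A *state* is a pair $(\rho,i)$ in which $\rho$ fixes at most eight variables other than $x_i$, each to its value in $a$ or to one of its absorbing points. There are polynomially many states.

**Algorithm JUMP$(\rho,i)$**

> 1. Set $\Phi=X_i$, and do the following nine times. Find the least $j$ for which PAIR$(\rho,i,j)$ returns a form $\Gamma$. If there is none, return $\Phi$ with no successor. Otherwise replace $\Phi$ by $\Gamma(\Phi,X_j)$ and add $x_j=a_j$ to $\rho$.
> 2. Search for a state $(\rho',k)$ in which $x_k$ is one of the nine new variables, $\rho'$ fixes the other eight, and $\Phi|_{\rho'}=\lambda(X_i)\cdot BX_k$, where $\lambda$ is a nonzero linear polynomial and $B$ is nonsingular.
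> 3. Return $\operatorname{adj}(B)\,\Phi$ with successor $(\rho',k)$. If the search failed, return no successor.

The search has constant size, and no call of PAIR fixes more than 16 variables. If the original state represents $G$, then the successor represents the module $\operatorname{adj}(B)\Phi(G,\dots)$. Indeed, its restriction by $\rho'$ is $\det(B)\lambda(G)X_k$, and $\lambda(G)\ne0$ by Property 1.

A gate of the normal formula of $F_R$ is a *bottom* gate if all its children are leaves. It is *pendant* if its subtree contains exactly one bottom gate. A pendant gate that is not a bottom gate has exactly one child that is a gate, and so has at least one child that is a leaf.

**Lemma 8:** *Suppose that every gate has at most two leaf children. Follow the successors of $(\emptyset,i)$, and let $S(i)$ consist of $x_i$ and all the variables merged along the way.*

1. *If the parent of $x_i$ is not a bottom gate, then $S(i)$ is the set of leaf children of that parent.*
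2. *Otherwise, let $\gamma$ be the highest pendant gate above $x_i$. The sequence merges all the variables below $\gamma$, then the leaf children of the parent of $\gamma$ if there is one, and then stops.*

*Every prefix of the sequence of merges gives a module. All the sequences can be computed in $O(\log t)$ steps.*

**Proof:** By Lemmas 1 and 7, the head merges with sibling leaves one at a time, and it replaces its gate when no other child remains. Both descriptions follow, provided that the search in step 2 never fails along the way.

Nine consecutive merges take leaves from at least five consecutive gates. Discard the first and last of these gates. There remain three consecutive pendant gates $\gamma_1,\gamma_2,\gamma_3$, listed upwards, all of whose leaf children are among the nine.

Suppose that the unary gate on an edge maps all the special points of the lower gate to special points of the upper gate. The map is injective and the formula is normal, so the lower gate must be $+$ and the upper gate $\times$. This cannot happen on both of the edges $\gamma_1\gamma_2$ and $\gamma_2\gamma_3$. On one of them, therefore, a special point $z$ of the lower gate is mapped to a point that is not special for the upper gate.

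Set one leaf of that lower gate to the absorbing point that enters it as $z$. Let $x_k$ be a leaf of the upper gate, and set the other seven new variables according to $a$. These seven values are not absorbing.

By Lemma 1, $\Phi$ agrees with the corresponding portion of the normal formula up to a nonsingular output matrix. By (1), the lower gate now outputs $\lambda(X_i)z$ with $\lambda\neq0$. The upper gate outputs $\lambda(X_i)$ times an invertible linear function of $X_k$, and all later merges apply nonsingular matrices. So the search succeeds.

To compute the sequences, run JUMP on all states in parallel, and find the first $n$ successors of each $(\emptyset,i)$ by pointer doubling. Results for states that represent no module may be meaningless, but these states are never reached. $\square$

### 5.4 Assembling the Read-Once Formula

**Algorithm INTERPOLATE**

> 1. Choose each $a_i$ uniformly from $\{1,\dots,8t^3\}$.
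> 2. Compute the table of the trivial decomposition, and let $R$ be the set of variables that have absorbing points. If $R$ is empty, go to step 4 with the candidates $x_1,\dots,x_n$.
> 3. While $|R|>1$, for at most $\log_2n+1$ rounds, do the following.
>
>    (a) Compute a table, and run PAIR$(\emptyset,i,j)$ on all pairs to find the maximal sets of siblings. In each set of three or more, contract all but one of the variables into a single variable.
>
>    (b) Compute a new table, the absorbing points, and the sequences of Lemma 8.
>
>    (c) Keep one sequence for each set $S(i)$ that is maximal under inclusion. Cut it just before its first variable that lies in another kept set, if there is one. Contract the resulting modules.
>
>    The function computed by the one remaining $G_i$ is the only candidate.
> 4. Take four fresh examples. If their labels are equal, output that constant. Otherwise, for each candidate $g$, find $A$ such that $f_A(g)$ agrees with the first three labels. Output $f_A(g)$ if it also agrees with the fourth.

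**Theorem 9:** *There is an absolute constant $c$ with the following property. Let $f$ be any AROF over $\mathbb Q$, let the centers be arbitrary, and let $t$ be as in Section 2. If $N\ge t^c$, then INTERPOLATE uses $t^{O(1)}$ examples and no queries, and with probability at least $1-1/t$ it outputs an AROF equivalent to $f$. It uses $t^{O(1)}$ bit operations. In the parallel model of Section 2 it takes $O(\log^2t)$ steps with $t^{O(1)}$ processors.*

**Proof:** The product of the polynomials $\det F^{(i)}$ has degree at most $2n^2$. So $a$ fails to be justifying with probability at most $1/(4t)$. There are at most $5t$ tables, each computed from fresh examples, so Theorem 4 contributes a failure probability of at most $1/(4t)$. The choice of primes contributes another $1/(4t)$. Assume that none of these failures occurs.

By Lemma 5, step 2 finds exactly the variables of $f$ when there are at least two. Otherwise it finds none.

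Consider step 3(a). To merge siblings $x_{j_1},\dots,x_{j_r}$ into $x_i$, we use

$$\Gamma_r(\cdots\Gamma_2(\Gamma_1(X_i,X_{j_1}),X_{j_2})\cdots,X_{j_r}),$$

where $\Gamma_l$ is returned by PAIR$(\emptyset,i,j_l)$. This is a module, because identity (2) for $\Gamma_l$ remains true after $x_{j_1},\dots,x_{j_{l-1}}$ are set according to $a$. The step removes no gate, and it leaves at most two leaf children at each gate. Lemma 8 therefore applies.

By that lemma, two kept sets can overlap only in the leaf children of a common non-pendant gate. These variables come last in both sequences. The modules of step 3(c) are therefore disjoint, and each maximal pendant subtree lies inside one of them. Contracting them removes every pendant gate and no other gate.

If the root was pendant, one variable now remains. Otherwise, each new bottom gate was a non-pendant gate all of whose gate children were pendant, and so it had at least two such children. The number of bottom gates has therefore at least halved. After at most $\log_2n+1$ rounds, $|R|=1$.

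Unless $f$ is constant, we now have $f=f_A(g)$ for some $A$ and some candidate $g$. By Properties 1 and 2, except with probability $O(n^2/N)$, no value in step 4 is ERROR, the first three labels are distinct, and so are the first three values of each candidate. Three such pairs of points determine $f_A$.

A wrong candidate exists only when $f$ depends on a single variable. It is then independent of the label, so it passes the fourth test with probability at most $1/N$. For large $c$, step 4 fails with probability at most $1/(4t)$. The total failure probability is at most $1/t$.

The numbers do not grow from round to round. The matrices found by PAIR and JUMP are computed by $O(1)$ operations from kernels of restrictions of $F_R$, absorbing points of $F_R$, and $a$. All of these obey one length bound for all $R$. A contraction multiplies $O(n)$ such matrices. Each $G_i$ is a composition of polynomially many of these pieces, so its matrices are short.

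Each round takes $O(\log t)$ parallel steps, by Theorem 4 and Lemmas 5, 6 and 8. This gives $O(\log^2t)$ steps in all. A run that exceeds these bounds after a failure is simply stopped. Every unit-cost operation takes polynomially many bit operations, and the sequential bound follows. $\square$

Take all centers to be zero and $t=n+s+\lceil\log_2N\rceil+1$, where $s$ bounds the bit length of $f$. Then $N\ge t^c$ whenever $N\ge(n+s)^{c'}$, for a large enough constant $c'$. This gives the following.

**Corollary 10:** *There is a constant $c'$ such that, given $n$, $s$ and $N\ge(n+s)^{c'}$, every $n$-variable AROF over $\mathbb Q$ of bit length at most $s$ can be identified exactly from its exact values at random points $(u_1/v_1,\dots,u_n/v_n)$, where the $u_i$ and $v_i$ are independent and uniform in $\{1,\dots,N\}$. The algorithm runs in time polynomial in $n$, $s$ and $\log N$, and succeeds with probability at least $1-1/(n+s)$.*

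## References

[APVZ14] A. Andoni, R. Panigrahy, G. Valiant, and L. Zhang. Learning sparse polynomial functions. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, 2014.

[B17] N. H. Bshouty. Exact learning from an honest teacher that answers membership queries. arXiv:1706.03935, 2017.

[BC98] N. H. Bshouty and R. Cleve. Interpolating arithmetic read-once formulas in parallel. *SIAM J. Computing*, 27(2), 1998.

[BHH95] N. H. Bshouty, T. R. Hancock, and L. Hellerstein. Learning arithmetic read-once formulas. *SIAM J. Computing*, 24(4), 1995.

[GG13] J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*, third edition. Cambridge University Press, 2013.

[GKS93] S. A. Goldman, M. J. Kearns, and R. E. Schapire. Exact identification of read-once formulas using fixed points of amplification functions. *SIAM J. Computing*, 22(4), 1993.

[GZ18] D. Gamarnik and I. Zadik. High dimensional linear regression using lattice basis reduction. In *Advances in Neural Information Processing Systems 31*, 2018.

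[H05] R. G. Halburd. Diophantine integrability. *J. Physics A*, 38, 2005.

[KLPV87] M. Kearns, M. Li, L. Pitt, and L. G. Valiant. On the learnability of Boolean formulae. In *Proceedings of the 19th ACM Symposium on Theory of Computing*, 1987.

[KV94] M. Kearns and L. G. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. *J. ACM*, 41(1), 1994.

[MR85] G. L. Miller and J. H. Reif. Parallel tree contraction and its application. In *Proceedings of the 26th Symposium on Foundations of Computer Science*, 1985.

[MV18] D. Minahan and I. Volkovich. Complete derandomization of identity testing and reconstruction of read-once formulas. *ACM Transactions on Computation Theory*, 10(3), 2018.

[S94] R. E. Schapire. Learning probabilistic read-once formulas on product distributions. *Machine Learning*, 14, 1994.

[Sch80] J. T. Schwartz. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM*, 27(4), 1980.

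[Si05] J. H. Silverman. Generalized greatest common divisors, divisibility sequences, and Vojta's conjecture for blowups. *Monatshefte für Mathematik*, 145, 2005.

[ST04] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3), 2004.

[SV14] A. Shpilka and I. Volkovich. On reconstruction and testing of read-once formulas. *Theory of Computing*, 10, 2014.
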